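# Sharp sample exponents for learning Gaussian multi-index models from adversarial labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian multi-index model, the label depends on a $d$-dimensional covariate through a few unknown directions. With clean labels, the sample size needed by efficient algorithms is a power of $d$ with a known exponent. With corrupted labels, the general guarantees locate the exponent only up to a constant factor, and they assume that the labelled pairs remain independent.

This article determines the exponent for every link and every noise level, in a class of noise models that includes adaptive replacement, random contamination and agnostic noise. With $\tilde O(d+d^{m/2})$ samples, a polynomial-time algorithm attains the accuracy given by a dimension-free moment problem of order $m$. Statistical query algorithms cannot do better until the sample size reaches nearly $d^{(m+1)/2}$. For $k$-sparse directions, the two sample sizes become $\tilde O(k+\kappa^m)$ and $\kappa^{m+1}$, where $\kappa=\min(k,\sqrt d)$. The main tool is a structure theorem that holds simultaneously for all labelings of one Gaussian sample.

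**Key words and phrases:** multi-index model, adaptive label corruption, agnostic learning, sparsity, generative exponent, statistical query lower bound.

**Running title:** Sample exponents under adversarial labels.

## 1 Introduction

### 1.1 Multi-index models and their corrupted versions

Let $x_1,\dots,x_n$ be independent with law $\gamma=N(0,I_d)$. An *$r$-frame* is a $d\times r$ matrix with orthonormal columns. It is *$k$-sparse* if it has at most $k$ nonzero rows, so $k=d$ is the dense case. In a multi-index model, the law of the label $y_i$ depends on $x_i$ only through $W^\top x_i$, for an unknown $k$-sparse $r$-frame $W$. Here $r$ is fixed and $d\ge 2r$.

The clean case is well understood. For $r=1$, Damian, Pillaud-Vivien, Lee and Bruna (2024) (DPLB24) found matching upper and statistical query (SQ) lower bounds in terms of the *generative exponent*. Damian, Lee and Bruna (2025) treated general $r$, and Chen et al. (2025) treated sparse directions with $r=1$.

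For corrupted labels, the closest works are Diakonikolas, Iakovidis, Kane and Zarifis (2025) and Diakonikolas, Iakovidis, Kane and Ren (2025) (together, DIK25). They grow a subspace using moments of order at most $m$, conditioned on the label and on the subspace already found. They also show that matching these moments causes SQ hardness. Their main theorems use $d^{O(m)}$ independent labelled pairs. For $r=1$, Wang et al. (2024) obtained constant-factor agnostic learning with $\tilde O(d^{\lceil l/2\rceil})$ samples at fixed accuracy. Their $l$ is the information exponent, which can be much larger than the generative exponent.

An *adaptive* adversary inspects the whole sample before changing labels, and so destroys independence. Such adversaries have been studied for particular links, notably the linear one (Bhatia et al. (2015), Karmalkar and Price (2019)). Subsampling removes adaptivity in general (Blanc and Valiant (2025)), but its polynomial cost changes the exponent.

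We use one definition for all these kinds of noise. Labels lie in a compact metric space $\mathcal Y$. Real labels are placed in $[-\infty,\infty]$ with the metric $|\arctan y-\arctan y'|$. Product spaces carry the sum metric, and laws are compared by
$$\pi(P,Q)=\inf_{\text{couplings}}\mathbb E\min(1,\text{distance}),$$
which metrizes weak convergence. Write $\mathcal L(\cdot)$ for a law. Write $\hat P(M,M')$ for the empirical law of $(M^\top x_i,M'^\top x_i,y_i)$, and define $\hat P(M)$ likewise.

**Definition 1.1 Noise model.** Let $\mathcal P$ be a nonempty, weakly closed set of laws of triples $(Z,Z',Y)$ with $(Z,Z')\sim N(0,I_{2r})$.

- A law $\mathcal D$ of $(x,Y)$ with $x\sim\gamma$ *obeys* $\mathcal P$ at $W$ if $\mathcal L(W^\top x,W'^\top x,Y)\in\mathcal P$ for every $r$-frame $W'$ orthogonal to $W$.
- $\mathcal P$ is a *noise model* if each of its members, padded with any number of independent standard Gaussian coordinates, obeys $\mathcal P$ at the coordinates of $Z$.
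- A label vector is *$(\varepsilon,s)$-admissible* at $W$ if $\pi(\hat P(W,W'),\mathcal P)\le\varepsilon$ for every $s$-sparse $2r$-frame $(W,W')$.

The variable $Z'$ records how the noise uses irrelevant directions. Let $P$ be a clean law, under which $Z'$ is independent of $(Z,Y)$. The following are noise models:

(a) *replacement*: all $Q$ with $\mathrm{TV}(Q,P)\le\eta$;

(b) *contamination*: all $Q\ge(1-\eta)P$;

(c) *agnostic noise*: all $Q$ with $\mathbb E_Q\,c(Z,Y)\le\eta$, for a bounded continuous $c$ that makes this set nonempty.

Admissibility requires no independence among the labels.

### 1.2 The sample exponent

We ask what accuracy an efficient algorithm can guarantee, for a given noise model, when $n$ is a given power of the dimension. Put
$$\kappa=\min(k,\sqrt d),\qquad N_m(s)=\max\{s,\min(s,\sqrt d)^m\},\qquad N_m=N_m(k).$$
The answer involves the following version of the moment condition in DIK25.

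**Definition 1.2 Trap.** Let $0\preceq R\preceq I_r$. Let $G$ and $Z$ be jointly Gaussian, each with law $N(0,I_r)$, and with $\mathbb EZG^\top=R^{1/2}$. The triple $(G,Z,Y)$ is an *$m$-trap with overlap $R$* if
$$\mathbb E[p(Z)\mid G,Y]=\mathbb E[p(Z)\mid G]\quad\text{for all polynomials $p$ of degree at most }m.\tag{1}$$
It is a trap *for $\mathcal P$* if it can be realized as $G=R^{1/2}Z+(I-R)^{1/2}Z'$ with $\mathcal L(Z,Z',Y)\in\mathcal P$. Let $\mathcal R_m(\mathcal P)$ be the set of overlaps of such traps. It always contains $I_r$.

Here $G$ represents the directions already found. Condition (1) says that the label reveals nothing more about the first $m$ moments of $Z$. We prove that, for $n$ between $N_m$ and $\kappa^{m+1}$ up to logarithmic factors, the worst $m$-trap determines the attainable accuracy. This holds for both recovery and prediction.

Section 2 proves that any labeling of a Gaussian sample can be reduced efficiently to an approximate trap. Section 3 derives the upper bounds, the matching lower bounds and four explicit consequences. Section 4 discusses limitations. The proofs are in the Appendix.

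## 2 Existence and computation of a trap

Running times count real arithmetic operations, with eigendecomposition as a primitive. Write $\Pi_U$ for the orthogonal projection onto $U$.

**Theorem 2.1** Fix $m,r\ge1$, $\varepsilon\in(0,1)$, and a partition of $\mathcal Y$ into Borel sets $\mathcal Y_1,\dots,\mathcal Y_L$ of diameter at most $\varepsilon/10$. There are constants $q\le\mathrm{poly}(L/\varepsilon)$, $C_0\le\exp(\mathrm{poly}(L/\varepsilon))$ and $C_1=C_1(m)$, where the polynomials depend only on $m,r$, with the following property.

An algorithm with running time $C_0nd^{O(m)}$ returns a subspace $U$ of dimension at most $q$, supported on at most $C_0k$ coordinates. Suppose that
$$n\ge C_0\,\delta^{-2}N_m\log^{C_1}(nd).\tag{2}$$
Then, with probability at least $1-\delta$ over the covariates, the following holds for **every** label vector and **every** $k$-sparse $r$-frame $W$. There are an $r$-frame $F$ in $U$, a $C_0k$-sparse $2r$-frame $(W,W')$, and an $m$-trap $(G,Z,Y)$ with overlap $R$ such that
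$$F=WR^{1/2}+W'(I-R)^{1/2},\qquad \pi\big(\hat P(F,W),\mathcal L(G,Z,Y)\big)\le\varepsilon.\tag{3}$$

**Proof:** In some round of the algorithm below, the overlap with $W$ barely grows. In that round the conditional moments nearly match, and a small change of the labels makes them match exactly. See the Appendix. □

The argument rests on three lemmas. Let $\mathcal H_j(x)$ be the symmetric Hermite tensor, normalized so that $\langle\mathcal H_j(x),v^{\otimes j}\rangle=\mathrm{He}_j(v^\top x)/\sqrt{j!}$ for unit $v$. Put $h_A(x)=\langle\mathcal H_j(x),A\rangle$, so that $\mathbb Eh_A^2\le\|A\|_F^2$. For a multi-index $\alpha$, put $h_\alpha(z)=\prod_l\mathrm{He}_{\alpha_l}(z_l)/\sqrt{|\alpha|!}$. Sample averages are written $\hat{\mathbb E}$.

**Lemma 2.2** Let $j\le m$ and $s\le d$. There is a compact convex set $K_j=-K_j$ of $j$-tensors such that:

(i) $K_j$ lies in the Frobenius unit ball and contains $v_1\otimes\dots\otimes v_j$ for all $s$-sparse unit vectors $v_l$;

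(ii) $K_j$ has a semidefinite description of size $d^{O(j)}$;

(iii) for $n\ge N_m(s)$, independent random signs $\epsilon_i$, and a constant $C=C(m)$,
$$\mathbb E\sup_{A\in K_j}\frac1n\sum_i\epsilon_ih_A(x_i)\le C\log^C(nd)\sqrt{N_m(s)/n}.$$

**Proof:** By Gaussian decoupling and matrix concentration; see the Appendix. □

**Lemma 2.3** Let $\mathcal C$ consist of all intersections of at most $2q$ open or closed halfspaces with $s$-sparse normals. Let $\xi\in(0,1)$ and $n\ge Cq^2\xi^{-4}\delta^{-2}N_m(s)\log^C(nd)$, with $C=C(m)$. With probability at least $1-\delta$, for all $\Omega\in\mathcal C$, $j\le m$ and $A\in K_j$,
$$|\hat{\mathbb E}1_\Omega-\gamma(\Omega)|\le\xi,\qquad \hat{\mathbb E}\,1_\Omega|h_A|\le\mathbb E\,1_\Omega|h_A|+\xi.\tag{4}$$

**Proof:** See the Appendix. □

**Lemma 2.4** Let $H\sim N(0,I_{r'})$, with $r'\le r$, be independent of $X$, and let $\tilde Y$ take finitely many values. There is a randomized function $Y$ of $(X,H,\tilde Y)$ such that $\mathbb E[h_\alpha(H)\mid X,Y]=0$ for $1\le|\alpha|\le m$, and
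$$\Pr(Y\ne\tilde Y)\le C_2\sum_{1\le|\alpha|\le m}\sum_a\mathbb E\Big|\mathbb E\big[h_\alpha(H)1\{\tilde Y=a\}\mid X\big]\Big|.$$
Here $C_2=C_2(m,r)\ge1$.

**Proof:** See the Appendix. □

**The algorithm.** The parameters $t_*,\lambda,\tau,\xi$, and a finite partition of the line into intervals, are specified in the Appendix. Let $U_0$ be spanned by the first $2r$ coordinate vectors. Set
$$k_0=k+2r,\qquad k_{t+1}=k_t+\lceil mL/\lambda\rceil\lceil k_t/\tau^2\rceil,\qquad s=\min(d,k_{t_*}).$$
For $t=0,\dots,t_*-1$, do the following.

1. Apply the interval partition to each coordinate of an orthonormal basis of $U_t$. This divides $\mathbb R^d$ into cells $\Omega$.
2. For each cell $\Omega$, label class $a$ and order $1\le j\le m$, form
$$T_{\Omega aj}=\frac1n\sum_{i:\,x_i\in\Omega,\ y_i\in\mathcal Y_a}\mathcal H_j(x_i).$$
Find a solution $S_{\Omega aj}$, up to additive error $\xi$ in the objective, of the convex program
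$$\min_{\|S\|_F\le\gamma(\Omega)}\ \max_{A\in K_j\cap(U_t^\perp)^{\otimes j}}\langle T_{\Omega aj}-S,A\rangle.\tag{5}$$
3. View each $S_{\Omega aj}$ as a $d\times d^{j-1}$ matrix, and diagonalize $M_t=\sum_{\Omega,a,j}S_{\Omega aj}S_{\Omega aj}^\top/\gamma(\Omega)$.
4. In each eigenvector with eigenvalue at least $\lambda$, keep the $\lceil k_t/\tau^2\rceil$ entries of largest magnitude and set any others to zero. Adjoin these vectors to $U_t$ to obtain $U_{t+1}$.

Return $U=U_{t_*}$.

**Remarks 2.1**

**(i)** The algorithm uses neither the link nor the noise model. Its outer loop follows DIK25. The step that gives the sharp exponent for all labelings at once is (5).

**(ii)** Each $T_{\Omega aj}$ is a sum over a subsample chosen by the adversary. Analyses of trimmed least squares handle a data-dependent subsample by a union bound over all subsamples (Bhatia et al. (2015), Zuo (2025)). We need the same uniformity, but Hermite polynomials of degree above two have tails too heavy for that union bound. The absolute value in (4) covers all subsamples instead.

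**(iii)** Decomposing a tensor by duality, as in (5), is in the spirit of Gowers (2010). For odd $j$, the set $K_j$ uses the Cauchy–Schwarz device of Hopkins, Shi and Steurer (2015) and Barak and Moitra (2016).

## 3 Finite sample recovery and prediction bounds

### 3.1 Upper bounds

**Lemma 3.1** Let the pairs $(x_i,y_i)$ be independent with a common law $\mathcal D$ whose first marginal is $\gamma$. Let $n\ge C\delta^{-2}s\log d$, with $C=C(r,\mathcal Y,\varepsilon)$. With probability at least $1-\delta$,
$$\pi\big(\hat P(M),\mathcal L(M^\top x,Y)\big)\le\varepsilon$$
for every $s$-sparse frame $M$ with at most $2r$ columns. On this event:

(i) if $\mathcal D$ obeys $\mathcal P$ at $W$, the labels are $(\varepsilon,s)$-admissible at $W$;

(ii) if $\mathcal D$ is the clean model, every label vector obtained by changing at most $\eta n$ entries is $(\varepsilon,s)$-admissible for the replacement model.

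**Proof:** See the Appendix. □

**Theorem 3.1** Fix $\mathcal P$, $m$ and $\varepsilon>0$. Run the algorithm with any sufficiently small accuracy $\varepsilon'$, where the required smallness depends only on $\mathcal P,m,\varepsilon$. Assume (2), with the constants for $\varepsilon'$. With probability at least $1-\delta$, for every $k$-sparse $W$ and every label vector that is $(\varepsilon',C_0k)$-admissible at $W$,
$$W^\top\Pi_UW\succeq R-\varepsilon I_r\quad\text{for some }R\in\mathcal R_m(\mathcal P).$$

**Proof:** Compactness turns the approximate trap of Theorem 2.1 into a trap for $\mathcal P$; see the Appendix. □

For prediction, let $\mathcal A$ be a compact convex subset of a Euclidean space, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ be a Lipschitz loss. This includes the square loss on $[0,1]$ and the misclassification loss of randomized classifiers. The *Bayes risk* of a trap is $\inf_\psi\mathbb E\,\ell(\psi(G),Y)$. Let $\mathsf B_m(\mathcal P)$ be its supremum over all $m$-traps for $\mathcal P$.

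**Theorem 3.2** The supremum $\mathsf B_m(\mathcal P)$ is attained. For every $\varepsilon>0$ there are a constant $C_0$ and a polynomial-time algorithm with the following guarantee. Suppose it receives $n$ independent pairs from a law that obeys $\mathcal P$ at a $k$-sparse frame, with $n$ as in (2). Then, with probability at least $1-\delta$, it returns a predictor of risk at most $\mathsf B_m(\mathcal P)+\varepsilon$.

**Proof:** See the Appendix. □

### 3.2 Lower bounds

The oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017) models access to $n$ samples. Given a query $\phi(x,y)\in[0,1]$ with mean $\mu$, it may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

**Theorem 3.3** There is $c=c(m,r)>0$ with the following property. Fix an $m$-trap for $\mathcal P$ with overlap $R$ and Bayes risk $\mathsf B$. Let $p\ge4$ be an integer, and let
$$1\le n\le c\,(\kappa/p^2)^{m+1}.$$
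There is a prior on pairs $(W,\mathcal D)$, with $W$ $k$-sparse and $\mathcal D$ obeying $\mathcal P$ at $W$, and there is a valid $\mathrm{VSTAT}(n)$ oracle, such that every algorithm making at most $e^p/20-1$ queries satisfies (i) and (ii).

(i) If it returns a subspace $U$ of dimension at most $\kappa$, then with probability at least $0.8$,
$$W^\top\Pi_UW\preceq R+40r\kappa^{-1/2}I_r.$$

(ii) If it returns a predictor, then with probability at least $0.9$ its risk is at least $\mathsf B-n^{-1/2}$.

The same prior is hard for low-degree tests:

(iii) There is a fixed law $\mathcal D_0$, under which the label depends only on the first $r$ coordinates, such that
$$\big|\mathbb E_{\rm prior}\mathbb E_{\mathcal D^n}f\big|\le\big(2\,\mathbb E_{\mathcal D_0^n}f^2\big)^{1/2}.$$
Here $f$ is any polynomial of degree at most $p$ in the covariates whose coefficients are bounded functions of the labels.

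**Proof:** We hide the part of $Z$ not explained by $G$ in random sparse directions. The correlation calculation follows Diakonikolas, Kane and Stewart (2017) and DPLB24. See the Appendix. □

**Remarks 3.1**

**(i)** Suppose $k\ge d^{\Omega(1)}$, and take $p=\lceil\log^2d\rceil$. The upper and lower bounds then agree throughout
$$N_m\,\mathrm{polylog}(d)\le n\le\kappa^{m+1}/\mathrm{polylog}(d).$$
The best guaranteed risk is $\mathsf B_m(\mathcal P)$. For $r=1$, the best guaranteed squared overlap is $\min\mathcal R_m(\mathcal P)$.

**(ii)** The lower bound uses independent pairs, while Theorem 3.1 allows an adaptive adversary. Adaptivity therefore changes neither the attainable overlap nor the exponent.

**(iii)** Since $\dim U$ is bounded, a net of $U$ gives a list of candidates of bounded size. The statements remain meaningful at noise levels where $W$ is not identifiable.

### 3.3 Four consequences

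**Corollary 3.1** Let $f:\mathbb R^r\to\{\pm1\}$ be measurable, and put $e_m(f)=\min_{\deg p\le m}\mathbb E|f(Z)-p(Z)|$. In the replacement model with clean label $f(Z)$ and misclassification loss,
$$\mathsf B_m<\tfrac12\iff e_m(f)<1-2\eta.$$

**Corollary 3.2** Let $\sigma:\mathbb R\to[0,1]$ be Lipschitz and nonconstant. Let $m_*$ be its generative exponent, the least $j\ge1$ with $\mathbb E[\mathrm{He}_j(Z)\mid\sigma(Z)]\ne0$. Consider labels in $[0,1]$, the agnostic model $\mathbb E(Y-\sigma(Z))^2\le\eta$, and square loss. Then $\mathsf B_{m_*}\le C_\sigma\eta$, whereas $\mathsf B_m\ge\operatorname{Var}\sigma(Z)$ for $m<m_*$.

**Corollary 3.3** Define $\lambda_*$ and $\eta_*$ by
$$\mathbb E\big[|Z^2-1|;\,|Z^2-1|>\lambda_*\big]=\tfrac12\mathbb E|Z^2-1|,\qquad\eta_*=\Pr(|Z^2-1|>\lambda_*)\approx0.226.$$
Consider the replacement model for phase retrieval, with clean label $|Z|$. If $\eta<\eta_*$, then $\min\mathcal R_2>0$. If $\eta\ge\eta_*$, then $0\in\mathcal R_3$.

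**Corollary 3.4** Let the pairs be independent, with
$$y\mid x\sim(1-\eta)N(x^\top\beta,1)+\eta Q_x.$$
Here $Q_x$ is arbitrary, $0<\eta\le1/3$, and $\beta$ is $k$-sparse with $\|\beta\|\le1$. There are absolute constants $C,m_0$ such that the following holds for fixed $m\ge m_0$. Under (2), with $C_0=C_0(m,\eta)$, a polynomial-time estimator satisfies $\|\hat\beta-\beta\|\le C\eta/\sqrt m$ with probability at least $1-\delta$.

**Proofs:** See the Appendix. □

**Remarks 3.2** We state the comparisons for the dense case.

**(i)** Suppose the least degree satisfying the condition of Corollary 3.1 is $m\ge2$. Then a constant advantage over guessing takes $\tilde\Theta(d^{m/2})$ samples, with necessity in the SQ sense. Polynomial regression (Kalai et al. (2008)) uses order $d^m$ samples. Diakonikolas, Kane, Pittas and Zarifis (2021) proved it optimal up to a constant in the exponent, by the duality argument that we also use.

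**(ii)** Corollary 3.2 gives constant-factor agnostic learning from $\tilde O(d+d^{m_*/2})$ samples. This replaces the information exponent in Wang et al. (2024) by the generative exponent and removes the rounding. The improvement concerns the dependence on $d$. Our approximation factor depends on $\sigma$, and our additive accuracy is fixed.

**(iii)** By Corollary 3.3, weak recovery in phase retrieval takes $\tilde O(d)$ samples below the corruption level $\eta_*$. From $\eta_*$ on, SQ algorithms need $\tilde\Omega(d^2)$.

**(iv)** In the model of Corollary 3.4, Diakonikolas, Gao, Kane, Pensia and Xie (2026) obtained error $O(\eta)$ efficiently. They showed that error $\Delta\ll\eta$ has SQ complexity $d^{\Omega(\eta^2/\Delta^2)}$. For fixed $\eta$ and $\Delta$, the corollary matches that bound up to the constant in the exponent.

## 4 Concluding remarks

For Gaussian covariates and a fixed number of indices, the accuracy attainable under label noise is a step function of the sample exponent. The steps can occur only at integer powers of $\min(k,\sqrt d)$. Their heights are the values of moment problems in $2r$ Gaussian variables.

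The results have several limits. The lower bounds apply to SQ algorithms and low-degree tests, and do not cover all polynomial-time algorithms. The constants in Theorems 3.1 and 3.2 come from compactness and are not explicit. The behavior within logarithmic factors of a step is not determined. Finally, (4) relies on clean covariates, so corruption of the covariates would require another argument.

## Appendix: Proofs of main results

### Proof of Theorem 2.1

*Parameters.* Set
$$\zeta=\frac{\varepsilon}{50C_2(m+1)^r},\quad\lambda=\frac{\zeta^2}{2L},\quad\tau^2=\frac{\lambda}{4mL},\quad\theta=\frac{\varepsilon}{30r},$$
$$t_*=\lceil r/(\tau\theta)^2\rceil,\qquad q=3r+t_*\lceil mL/\lambda\rceil.$$
Partition the line into two rays and $\mathrm{poly}(L/\varepsilon)$ bounded intervals, so that the resulting boxes satisfy two conditions.

- In $\mathbb R^q$, bounded boxes have diameter at most $\varepsilon/10$, and unbounded boxes have total Gaussian mass at most $\varepsilon/10$.
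- For $r'\le r$ and $1\le|\alpha|\le m$, the function $h_\alpha$ varies by at most $\zeta$ on each bounded box of $\mathbb R^{r'}$. The Gaussian integral of $|h_\alpha|$ over the unbounded boxes is at most $\zeta/2$.

Let $J$ be the number of boxes in $\mathbb R^q$. Let $\bar h_\alpha$ be the Gaussian conditional mean of $h_\alpha$ given the box, and let $h_*=\max(1,\max_\alpha\|\bar h_\alpha\|_\infty)$. Put $\xi=\zeta/(4JLh_*)$.

The constraint in (5) gives $\operatorname{tr}M_t\le mL$. Each round therefore adds at most $mL/\lambda$ vectors. Thus $\dim U_t+r\le q$, and $U_t$ and $W$ together occupy at most $k_t$ coordinates.

The quantities $J$, $1/\xi$ and $s/k$ are at most $\exp(\mathrm{poly}(L/\varepsilon))$, and $N_m(s)\le(s/k)^mN_m$. Hence (2) implies the hypothesis of Lemma 2.3. We assume (4) from now on. This event does not involve the labels.

The objective in (5) is convex and 1-Lipschitz on a ball of radius at most one. It can be minimized by $O(\xi^{-2})$ projected subgradient steps, each solving a semidefinite program to accuracy a constant multiple of $\xi$. This gives the running time.

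*Step 1: the value of (5).* Let $A\in K_j\cap(U_t^\perp)^{\otimes j}$. Under $\gamma$, the variables $h_A$ and $1_\Omega$ are independent. Whatever the labels are, (4) gives
$$\langle T_{\Omega aj},A\rangle\le\hat{\mathbb E}1_\Omega|h_A|\le\gamma(\Omega)\|A\|_F+\xi.$$
By the minimax theorem, the value of (5) is $\max_A\{\langle T_{\Omega aj},A\rangle-\gamma(\Omega)\|A\|_F\}\le\xi$. Since $K_j=-K_j$,
$$|\langle T_{\Omega aj}-S_{\Omega aj},A\rangle|\le2\xi\quad\text{for all }A\in K_j\cap(U_t^\perp)^{\otimes j}.\tag{6}$$

*Step 2: a round with little progress.* Fix $W$ and write $\Pi_t=\Pi_{U_t}$. The numbers $\|(\Pi_{t+1}-\Pi_t)W\|_F^2$ sum to at most $r$. So for some $t<t_*$,
$$\|(\Pi_{t+1}-\Pi_t)W\|_F\le\tau\theta.$$
Fix this $t$. Put $R=W^\top\Pi_tW$, and take polar and singular value decompositions
$$\Pi_tW=FR^{1/2},\qquad(I-\Pi_t)W=\sum_l\sigma_lv_lo_l^\top,$$
with $F$ an $r$-frame in $U_t$ and all $\sigma_l>0$. The matrix $F-WR^{1/2}$ is orthogonal to $W$ and has Gram matrix $I-R$. It therefore equals $W'(I-R)^{1/2}$ for a frame $W'$ orthogonal to $W$. We may choose $W'$ on the coordinates occupied by $U_t$ and $W$, since there are at least $2r$ of them. This is the identity in (3).

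Let $V$ be the frame of those $v_l$ with $\sigma_l\ge\theta$, and let $v$ be one of its columns. Then $v=(I-\Pi_t)Wu$ with $\|u\|\le1/\theta$, so $\|\Pi_{t+1}v\|\le\tau$.

Let $e$ be a unit eigenvector selected in step 4 of the algorithm, with truncation $\tilde e\in U_{t+1}$. Then $|\tilde e^\top v|\le\tau$. Also $\|e-\tilde e\|_\infty\le\tau/\sqrt{k_t}$ and $\|v\|_1\le\sqrt{k_t}$. Hence $|e^\top v|\le2\tau$, and
$$v^\top M_tv\le\lambda+4\tau^2mL=2\lambda.$$

For $1\le|\alpha|=j\le m$ we have $h_\alpha(V^\top x)=h_A(x)$, where $A$ is a tensor product of columns of $V$. This $A$ is allowed in (6). If $v$ is its first factor, Cauchy–Schwarz gives
$$\sum_{\Omega,a}|\langle S_{\Omega aj},A\rangle|\le\sum_{\Omega,a}\|S_{\Omega aj}^\top v\|\le\sqrt{L\,v^\top M_tv}\le\zeta.$$
Together with (6), this yields
$$\sum_{\Omega,a}\Big|\hat{\mathbb E}\big[1_\Omega(x)1_{\mathcal Y_a}(y)h_\alpha(V^\top x)\big]\Big|\le\zeta+2JL\xi\le\tfrac32\zeta.\tag{7}$$

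*Step 3: construction of the trap.* The boxes for $V^\top x$ define a second partition of $\mathbb R^d$, into cells $\Omega'$. There are at most $J$ sets $\Omega\cap\Omega'$, and all belong to $\mathcal C$.

Draw $\tilde x\sim\gamma$. Draw a label class from the empirical class frequencies in the set $\Omega\cap\Omega'$ containing $\tilde x$; use any class if that set has no sample point. Let $\tilde Y$ be a fixed representative of the class drawn.

Treating bounded and unbounded boxes separately, and using both parts of (4), we get
$$\hat{\mathbb E}\,|h_\alpha-\bar h_\alpha|(V^\top x)\le\zeta+2\cdot\frac\zeta2+J\xi(1+h_*)\le\tfrac52\zeta.$$
So replacing $h_\alpha$ by $\bar h_\alpha$ in (7) costs at most $\frac52\zeta$. Replacing the empirical masses of the sets $\Omega\cap\Omega'$ by their Gaussian masses then costs at most $J\xi h_*\le\zeta/4$. Under the law of $(\tilde x,\tilde Y)$ we may restore $h_\alpha$ at no cost, because the label probabilities are constant on these sets. Therefore
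$$\sum_{\Omega,a}\Big|\mathbb E\big[1_\Omega(\tilde x)1_{\mathcal Y_a}(\tilde Y)h_\alpha(V^\top\tilde x)\big]\Big|\le5\zeta.$$

Apply Lemma 2.4 with $X=\Pi_t\tilde x$ and $H=V^\top\tilde x$. The conditional expectations in that lemma are constant on each $\Omega$. We obtain $Y$ with
$$\Pr(Y\ne\tilde Y)\le5C_2(m+1)^r\zeta=\varepsilon/10.$$
If $V$ has no columns, take $Y=\tilde Y$.

The label $Y$ depends on $\tilde x$ only through $(X,H)$. Hence the moments of $(I-\Pi_t)\tilde x$ up to order $m$ are unchanged by conditioning on $(X,Y)$. Set
$$G=F^\top\tilde x,\qquad Z=W^\top\tilde x=R^{1/2}G+W^\top(I-\Pi_t)\tilde x.$$
For $\deg p\le m$, we have $\mathbb E[p(Z)\mid X,Y]=\mathbb E[p(Z)\mid X]$, and this is a function of $G$. So (1) holds.

*Step 4: the distance.* Couple a uniformly chosen sample pair with $(\tilde x,\tilde Y)$. We can arrange that they share the set $\Omega\cap\Omega'$ and the label class, except with probability $J\xi\le\varepsilon/10$. The corresponding box is unbounded with probability at most $\varepsilon/10$, and $Y\ne\tilde Y$ with probability at most $\varepsilon/10$.

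Outside these events, each of the following differs by at most $\varepsilon/10$ between the two points: the label, the vector $F^\top x$, and the part of $W^\top x$ that comes from $U_t$ and $V$.

The remaining part of $W^\top x$ is $\sum_{\sigma_l<\theta}\sigma_lo_lv_l^\top x$. Its mean norm is at most $r\theta$ under $\gamma$. It is at most $2r\theta$ on the sample, by (4) with $j=1$. The total cost is thus at most $6\varepsilon/10+3r\theta<\varepsilon$. □

### Proof of Lemma 2.2

Write $\Lambda$ for factors $C\log^C(nd)$, with $C=C(m)$ changing from line to line. We use two matrix inequalities.

- For independent centered $d_1\times d_2$ matrices $X_i$, Tropp (2016) gives
$$\Big(\mathbb E\big\|\textstyle\sum_iX_i\big\|^2\Big)^{1/2}\le C\log(d_1+d_2)\Big(\sqrt v+(\mathbb E\max_i\|X_i\|^2)^{1/2}\Big),\tag{8}$$
where $v=\max\{\|\sum_i\mathbb EX_iX_i^\top\|,\|\sum_i\mathbb EX_i^\top X_i\|\}$.
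- If each $X_i$ is a fixed matrix times an independent standard normal, Tropp (2012) gives
$$\Pr\big(\|\textstyle\sum_iX_i\|\ge u\big)\le(d_1+d_2)e^{-u^2/(2v)}.\tag{9}$$

*Decoupling.* This step is classical; see Arcones and Giné (1993). Let $g_1,\dots,g_j$ be independent with law $\gamma$, and let $x=\sum_lg_l/\sqrt j$. With $u=\sum_lu_l/\sqrt j$,
$$\mathbb E\Big[e^{\sum_l(u_l^\top g_l-\|u_l\|^2/2)}\,\Big|\,x\Big]=e^{u^\top x-\|u\|^2/2}.$$
Comparing multilinear terms gives
$$\mathcal H_j(x)=\frac{j^{j/2}}{\sqrt{j!}}\,\mathbb E[g_1\otimes\dots\otimes g_j\mid x].$$
By Jensen's inequality, and after absorbing the signs into the Gaussians, it suffices to bound $\mathbb E\sup_{A\in K_j}\langle\Gamma,A\rangle$ for
$$\Gamma=\frac1n\sum_ig_{i1}\otimes\dots\otimes g_{ij}.$$

*Case 1: $j=1$ or $s\le\sqrt d$.* Take $K_j=\{A:\|A\|_F\le1,\ \|A\|_1\le s^{j/2}\}$, with the entrywise $\ell_1$ norm. Each entry of $\Gamma$ is a centered Gaussian polynomial of degree $j$ and variance $1/n$. Hypercontractivity gives $\mathbb E\|\Gamma\|_\infty\le\Lambda/\sqrt n$. The claim follows from $s^j\le N_m(s)$.

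In the other cases, $j\ge2$ and $n\ge N_m(s)\ge d^{j/2}$. Let $c_1,\dots,c_n$ be independent tensor products of $l\le m$ independent standard Gaussian vectors. Then $\mathbb Ec_ic_i^\top=I$ and $\mathbb E\|c_i\|^2c_ic_i^\top=(d+2)^lI$. Also $\max_i\|c_i\|$ has $L^4$ norm at most $\Lambda d^{l/2}$. By (8),
$$\Big(\mathbb E\big\|\textstyle\sum_ic_ic_i^\top\big\|^2\Big)^{1/2}\le\Lambda(n+d^l).\tag{10}$$
Put $D=d^{\lfloor j/2\rfloor}$. Let $a_i,b_i\in\mathbb R^D$ be the products of the first and second groups of $\lfloor j/2\rfloor$ factors in the $i$th term of $\Gamma$.

*Case 2: $j$ even.* Let $K_j$ be the nuclear norm unit ball of $D\times D$ matrices. Then $\Gamma=n^{-1}\sum_ia_ib_i^\top$, and (8) gives $\mathbb E\|\Gamma\|\le\Lambda(\sqrt{D/n}+D/n)$, as required.

*Case 3: $j\ge3$ odd.* View tensors as $D^2\times d$ matrices. Let $K_j$ consist of those $A$ for which there are $Q,Q'$ with
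$$\begin{pmatrix}Q&A\\A^\top&Q'\end{pmatrix}\succeq0,\qquad\operatorname{tr}Q\le1,\quad\operatorname{tr}Q'\le1,\quad\|Q^\sharp\|_*\le1.$$
Here $Q^\sharp_{(a,a'),(b,b')}=Q_{(a,b),(a',b')}$. For unit vectors $u,w,v$, the tensor $(u\otimes w)v^\top$ is feasible, with $Q=(u\otimes w)(u\otimes w)^\top$ and $Q'=vv^\top$. Factoring the block matrix shows that every $A\in K_j$ satisfies
$$\|A\|_F\le1,\qquad\langle\Gamma,A\rangle^2\le\operatorname{tr}(\Gamma^\top Q\Gamma)=\sum_{l=1}^d\langle Q^\sharp,\Gamma_l\otimes\Gamma_l\rangle,$$
where $\Gamma_l=n^{-1}\sum_i(g_{ij})_l\,a_ib_i^\top$.

Let $\mathbb E'$ denote expectation conditional on all $a_i,b_i$. The last sum is at most
$$\Big\|\sum_l(\Gamma_l\otimes\Gamma_l-\mathbb E'\Gamma_l\otimes\Gamma_l)\Big\|+\frac d{n^2}\Big\|\sum_i(a_i\otimes b_i)(a_i\otimes b_i)^\top\Big\|.$$
By (10), the second term has mean at most $\Lambda(d/n+d^j/n^2)\le\Lambda d^{j/2}/n$.

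Conditionally, the $\Gamma_l$ are independent Gaussian series with the common variance parameter
$$v=n^{-2}\max\Big\{\big\|\textstyle\sum_i\|b_i\|^2a_ia_i^\top\big\|,\ \big\|\sum_i\|a_i\|^2b_ib_i^\top\big\|\Big\}.$$
Cauchy–Schwarz and (10) give $\mathbb Ev\le\Lambda D/n$. By (9), $(\mathbb E'\max_l\|\Gamma_l\|^4)^{1/2}\le\Lambda v$. Applying (8) conditionally bounds the conditional mean of the first term by $\Lambda\sqrt d\,v$. Its mean is therefore also at most $\Lambda d^{j/2}/n$. Taking square roots proves (iii). □

### Proof of Lemma 2.3

Write $\mathfrak R$ for expected Rademacher complexity, without absolute values. The class $\mathcal C$ has VC dimension $O(q^2s\log d)$. So both $\mathfrak R(\mathcal C)$ and $\mathbb E\sup_\Omega|\hat{\mathbb E}1_\Omega-\gamma(\Omega)|$ are $O(q\sqrt{s\log d/n})$.

Put $u_{\Omega,A}=(|h_A|-\xi^{-1}1_{\Omega^c})_+$. Then
$$1_\Omega|h_A|\le u_{\Omega,A}\le1_\Omega|h_A|+\xi h_A^2/4.$$
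Symmetrization and two uses of the contraction principle (Ledoux and Talagrand (1991)) give
$$\mathbb E\sup_{\Omega,A}(\hat{\mathbb E}-\mathbb E)u_{\Omega,A}\le2\mathfrak R(\{h_A:A\in K_j\})+2\xi^{-1}\mathfrak R(\mathcal C).$$
By Lemma 2.2 and the assumption on $n$, this is at most $\xi\delta/(4m)$. The supremum is nonnegative because $0\in K_j$. By Markov's inequality, with probability at least $1-\delta/2$ it is at most $\xi/2$ for all $j\le m$. Since $\mathbb Eh_A^2\le1$, the second part of (4) follows. Markov's inequality also gives the first part with probability at least $1-\delta/2$. □

### Proof of Lemma 2.4

The functions $h_\alpha$, $1\le|\alpha|\le m$, are linearly independent on $[-1,1]^{r'}$. Inverting their Gram matrix on this cube gives bounded functions $b_\alpha$ with $\mathbb E\,b_\alpha(H)h_{\alpha'}(H)=1\{\alpha=\alpha'\}$. Let $C_2\ge1$ bound all of them, for all $r'\le r$. Define
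$$c_{a\alpha}=\mathbb E[h_\alpha(H)1\{\tilde Y=a\}\mid X],\qquad w_a=\sum_\alpha\big(C_2|c_{a\alpha}|-c_{a\alpha}b_\alpha(H)\big)\ge0.$$
Since $\sum_ac_{a\alpha}=0$, the sum $w=\sum_aw_a=C_2\sum_{a,\alpha}|c_{a\alpha}|$ depends only on $X$.

Keep $Y=\tilde Y$ with probability $1/(1+w)$. Otherwise choose the value $a$ with probability $w_a/w$. Then
$$\mathbb E[h_\alpha(H)1\{Y=a\}\mid X]=\frac{c_{a\alpha}-c_{a\alpha}}{1+w}=0,$$
and $\Pr(Y\ne\tilde Y)\le\mathbb Ew$. □

### Proof of Lemma 3.1

Partition the range of $(M^\top x,Y)$ into $J$ products of a box and a label class. Choose the partition so that the pieces of diameter above $\varepsilon/3$ have total probability at most $\varepsilon/3$. The number $J$ depends only on $r,\mathcal Y,\varepsilon$.

As $M$ varies, the preimages of these pieces form a class of VC dimension $O(s\log d)$, with a constant depending on $r$ and $J$. With probability at least $1-\delta$, all their frequencies are within $\varepsilon/(3J)$ of their probabilities. Coupling piece by piece proves the displayed bound, and (i) follows.

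For (ii), take any coupling of a uniformly chosen clean sample triple with $(Z,Z',Y)\sim P$. When the chosen index has been corrupted, give both triples the new label. The cost does not increase. The second triple changes with probability at most $\eta$, so its new law belongs to the replacement model. □

### Proof of Theorem 3.1

Consider pairs $(R,\mu)$, where $\mu$ is a law of $(G,Z,Y)$, with distance $\|R-R'\|+\pi(\mu,\mu')$. Let $\mathcal T$ be the set of pairs that come from $m$-traps. Let $\mathcal S$ be the set of pairs realized by $G=R^{1/2}Z+(I-R)^{1/2}Z'$ with $\mathcal L(Z,Z',Y)\in\mathcal P$. The traps for $\mathcal P$ form $\mathcal T\cap\mathcal S$.

The set $\mathcal P$ is tight and closed. Hence $\mathcal S$ is compact, as a continuous image of a compact set.

The laws in $\mathcal T$ are also tight. Condition (1) says that
$$\mathbb E[(p(Z)-p_R(G))\phi(G,Y)]=0$$
for all bounded continuous $\phi$. Here $p_R(G)=\mathbb E[p(Z)\mid G]$ is a polynomial whose coefficients are continuous in $R$. The Gaussian marginals give uniform integrability, so this condition passes to limits. Thus $\mathcal T$ is compact.

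A point sufficiently close to both compact sets is within $\varepsilon$ of their intersection. By (3), the point $(R,\hat P(F,W))$ is within $\varepsilon'$ of $\mathcal T$. By admissibility and the identity in (3), it is within $2\varepsilon'$ of $\mathcal S$. For small $\varepsilon'$, therefore,
$$(R,\hat P(F,W))\text{ is within $\varepsilon$ of an $m$-trap for }\mathcal P.\tag{11}$$
Finally, $W^\top\Pi_UW\succeq W^\top FF^\top W=R$. □

### Proof of Theorem 3.2

Lipschitz maps $\mathbb R^r\to\mathcal A$ are dense among measurable maps in Gaussian $L^1$. The Bayes risk is thus an infimum of continuous functions on the compact set $\mathcal T\cap\mathcal S$. It is upper semicontinuous, so it attains its maximum.

Every trap for $\mathcal P$ has a Lipschitz predictor of risk below $\mathsf B_m+\varepsilon/2$. That predictor works on a neighborhood of the trap. By compactness, a finite family $\psi_1,\dots,\psi_N$ serves all traps for $\mathcal P$. The risks of these predictors are Lipschitz functions of the law with respect to $\pi$.

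Run the algorithm with a sufficiently small accuracy. By Lemma 3.1(i) and (11), some $\psi_l(F^\top x)$ with $F$ in $U$ has empirical risk at most $\mathsf B_m+0.6\varepsilon$. By Lemma 3.1, empirical and true risks differ by at most $0.1\varepsilon$, uniformly over $l$ and over $r$-frames in $U$.

The true risk is Lipschitz in the frame. So a net of the frames in $U$, of size independent of $d$, loses at most $0.1\varepsilon$. Minimizing the empirical risk over $l$ and this net gives true risk at most $\mathsf B_m+\varepsilon$. □

### Proof of Theorem 3.3

*The instances.* Realize the trap by $(Z,Z',Y)$ with law in $\mathcal P$. Replace the component of $Z'$ in $\ker(I-R)$ by fresh Gaussian noise. This leaves $G$ unchanged, and the law stays in $\mathcal P$ by Definition 1.1. Put
$$H=(I-R)^{1/2}Z-R^{1/2}Z'.$$
Then $(G,H)\sim N(0,I_{2r})$ and $Z=R^{1/2}G+(I-R)^{1/2}H$. The component of $H$ in $\ker(I-R)$ is independent of $(G,Z,Y)$, and the other component is linear in $(G,Z)$. By (1), the tensors $\mu_j=\mathbb E[\mathcal H_j(H)\mid G,Y]$ vanish for $1\le j\le m$. For every $j$, Jensen's inequality gives $\mathbb E\|\mu_j\|_F^2\le\binom{j+r-1}{j}$.

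Let $F_0$ be the frame of the first $r$ coordinates. Write $x=(g,x')$ with $g=F_0^\top x$. For an $r$-frame $V$ orthogonal to $F_0$, define $\mathcal D_V$ by drawing $x\sim\gamma$, and then $Y$ from its conditional law given $(G,H)=(g,V^\top x)$. This is a rotated and padded member of $\mathcal P$, so it obeys $\mathcal P$ at
$$W=F_0R^{1/2}+V(I-R)^{1/2}.$$
Under $\mathcal D_0$, the pair $(g,Y)$ has the same law, and $x'$ is an independent standard Gaussian.

Let $b=\lfloor\kappa/(2r)\rfloor$. If $c$ is small, the assumption $n\ge1$ gives $b\ge4pr+2$. Assign to each column of $V$ its own block of $b$ groups of $b$ coordinates. Choose one coordinate uniformly from each group. Place a uniform unit vector $\omega\in\mathbb R^b$ on the chosen coordinates. Then $W$ has at most $r+rb\le k$ nonzero rows, and $\mathbb EVV^\top\preceq b^{-2}I$.

*Correlations.* For independent $V,V'$, put $u=\|V^\top V'\|$ and
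$$\Psi=\sum_{j>m}\binom{j+r-1}{j}u^j\le Cu^{m+1}(1-u)^{-r}.$$
The matrix $V^\top V'$ is diagonal. Each diagonal entry has the form $\sum_iI_i\omega_i\omega_i'$, with independent $I_i\sim\mathrm{Bernoulli}(1/b)$.

For even $l$, we have $\|\omega_i\|_{L^l}^2\le l/b$ and $\|\sum_iI_i\|_{L^l}\le l$. So each entry has $L^l$ norm at most $l^2/b$. Its absolute value is also stochastically dominated by $|\omega_1|$, and
$$\mathbb E(1-\omega_1^2)^{-2pr}=\prod_{i=1}^{2pr}\frac{b-2i}{b-1-2i}\le2^{2pr}.$$
Cauchy–Schwarz now gives, for small enough $c$,
$$\|\Psi\|_{L^p}\le C(m,r)\,(p^2/b)^{m+1}\le\frac1{2e^2n}.\tag{12}$$

Let $\mathcal V$ be a set of frames with prior probability at least $e^{-p}$, and let $\mathcal D_{\mathcal V}$ be the corresponding mixture. Conditional on $(g,Y)$, the Hermite moments of $x'$ under this mixture are $\nu_j=\mathbb E_{V\in\mathcal V}V^{\otimes j}\mu_j$. By Hölder's inequality,
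$$\sum_{j\ge1}\mathbb E\|\nu_j\|_F^2\le\mathbb E[\Psi\mid V,V'\in\mathcal V]\le e^2\|\Psi\|_{L^p}\le\frac1{2n}.$$
For almost every $(g,Y)$, the $\nu_j$ are therefore the Hermite coefficients of a square-integrable function. That function is the conditional density of $x'$ relative to the Gaussian law. Indeed, the two measures have the same moments, and both have finite Laplace transforms everywhere. Consequently
$$\chi^2(\mathcal D_{\mathcal V}\,\|\,\mathcal D_0)\le1/(2n).\tag{13}$$

*The oracle.* For a query $\phi$, write $\phi_0$ and $\phi_V$ for its means under $\mathcal D_0$ and $\mathcal D_V$. The oracle answers $\phi_0$ whenever this is valid, and $\phi_V$ otherwise. If $\phi_0$ is invalid, then
$$\phi_0(1-\phi_0)\le\phi_V(1-\phi_V)+|\phi_V-\phi_0|<2n(\phi_V-\phi_0)^2.$$
Consider the frames for which this happens with a given sign of $\phi_V-\phi_0$. If they had probability at least $e^{-p}$, their mixture would contradict (13) by Cauchy–Schwarz, since $\operatorname{Var}_{\mathcal D_0}\phi\le\phi_0(1-\phi_0)$.

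Fix the algorithm's random bits and follow the run in which every answer is $\phi_0$. If it returns a predictor, append the loss of that predictor as one more query. By a union bound, this run is valid with probability at least $0.9$. Its output does not depend on $V$.

(i) For its output $U$, we have $\mathbb E\|\Pi_UV\|_F^2\le\kappa/b^2\le16r^2/\kappa$. So $\|\Pi_UV\|\le13r/\sqrt\kappa$ with probability at least $0.9$. The claim follows from $W^\top\Pi_UW\preceq R+3\|\Pi_UV\|I_r$.

(ii) Under $\mathcal D_0$, every predictor has risk at least $\mathsf B$. Validity of the appended answer gives the claim.

(iii) Put $\Psi_j=\mathbb E_{G,Y}\langle V^{\otimes j}\mu_j,V'^{\otimes j}\mu_j\rangle$. Then $\Psi_0=1$ and $\sum_{j\ge1}|\Psi_j|\le\Psi$. Expand $f$ in Hermite tensors of $x'_1,\dots,x'_n$. Cauchy–Schwarz and (12) give
$$\frac{(\mathbb E_V\mathbb E_{\mathcal D_V^n}f)^2}{\mathbb E_{\mathcal D_0^n}f^2}\le\sum_{j_1+\dots+j_n\le p}\mathbb E_{V,V'}\prod_i\Psi_{j_i}\le\sum_{l\le p}\binom nl\mathbb E\Psi^l\le2.\qquad\square$$

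### Proof of Corollary 3.1

The Bayes risk of a trap is $(1-\mathbb E|\mathbb E[Y\mid G]|)/2$. If $\mathsf B_m=1/2$, then some trap has $\mathbb E[Y\mid G]=0$, since the supremum is attained. By (1), $\mathbb EYp(Z)=0$ whenever $\deg p\le m$. Hence $1-2\eta\le\mathbb EYf(Z)\le e_m(f)$.

Conversely, $L^1$ duality gives a function $g$ with $|g|\le1$ and $\mathbb Efg=e_m(f)$ that is orthogonal to all polynomials of degree at most $m$. Take $\mathbb E[Y\mid Z]=g(Z)$, and take $G$ independent of $(Z,Y)$. This is an $m$-trap with Bayes risk $1/2$ and noise level $(1-e_m(f))/2$. □

### Proof of Corollary 3.2

For $m<m_*$, the clean law with an independent $G$ is a trap. This proves the second claim.

Now take an $m_*$-trap with overlap $\rho^2<1$, and write $Z=\rho G+\sqrt{1-\rho^2}\,H$. We show that $1-\rho^2\le C_\sigma\eta$.

Choose a Lipschitz $\phi$ with $\mathbb E[\phi(\sigma(Z))\mathrm{He}_{m_*}(Z)]=1$. By (1),
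$$\mathbb E[\phi(Y)\mathrm{He}_{m_*}(Z)]=\rho^{m_*}\mathbb E[\phi(Y)\mathrm{He}_{m_*}(G)].$$
Hence $1\le C_\sigma(\rho+\sqrt\eta)$. This proves the bound when $\rho$ is below a small constant $\rho_0(\sigma)>0$.

For $\rho\ge\rho_0$, use $\mathbb E[HY\mid G]=0$. Stein's identity and conditional Cauchy–Schwarz give
$$(1-\rho^2)\,\mathbb E\big(\mathbb E[\sigma'(Z)\mid G]\big)^2=\mathbb E\big(\mathbb E[H(\sigma(Z)-Y)\mid G]\big)^2\le\eta.$$
The expectation on the left equals $\sum_j\rho^{2j}c_j^2$, where the $c_j$ are the normalized Hermite coefficients of $\sigma'\ne0$. It is bounded away from zero for $\rho\ge\rho_0$.

Thus every trap, including those with $\rho=1$, satisfies
$$\mathbb E(Y-\sigma(G))^2\le2\eta+4\,\mathrm{Lip}(\sigma)^2(1-\rho)\le C_\sigma\eta.\qquad\square$$

### Proof of Corollary 3.3

Write $\psi=Z^2-1$. A 2-trap with overlap zero satisfies $\mathbb E[\psi\,\mathrm{sign}(Y-1)]=0$. On $\{Y=|Z|\}$ the integrand is $|\psi|$. So the event $\{Y\ne|Z|\}$ carries at least half of $\mathbb E|\psi|$. The least probable such event is $\{|\psi|>\lambda_*\}$, which forces $\eta\ge\eta_*$. The first claim follows because $\mathcal R_2$ is compact.

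Conversely, keep the clean label when $|\psi|\le\lambda_*$. When $\psi<-\lambda_*$, report $|\tilde Z|$, where $\tilde Z$ is drawn independently from the Gaussian law reweighted by $|\psi|1\{0<\psi\le\lambda_*\}$. When $\psi>\lambda_*$, do the same with the weight $|\psi|1\{-\lambda_*\le\psi<0\}$.

Since $\mathbb E\psi=0$, the definition of $\lambda_*$ implies that the two regions paired in each rule carry equal amounts of $\mathbb E|\psi|$. Their contributions cancel, so $\mathbb E[\psi\mid Y]=0$. Odd conditional moments vanish by symmetry. With an independent $G$, this is a 3-trap of noise level $\eta_*$. □

### Proof of Corollary 3.4

Write $\beta=bW$ with $W$ a $k$-sparse unit vector and $b\in[0,1]$. Let $\mathcal P_b$ be the contamination model with clean label $bZ+N(0,1)$. Take an $m$-trap for $\mathcal P_b$ with overlap $\rho^2<1$. Write $Z=\rho G+\sqrt{1-\rho^2}\,H$ and $b'=b\sqrt{1-\rho^2}$.

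Let $l=\lfloor m/2\rfloor$, and let $p_\pm(h)\propto(\sqrt l\pm h)^{2l}$ have Gaussian mean one. With $\Phi$ the normal distribution function, (1) and the contamination condition give
$$1=\mathbb E[p_+(H);Y>b\rho G]+\mathbb E[p_-(H);Y\le b\rho G]\ge2(1-\eta)\,\mathbb E[p_+(H)\Phi(b'H)].$$

Under the weight $p_+$, the variable $H/\sqrt l$ has density proportional to $((1+u)^2e^{-u^2/2})^l$. This concentrates at the unique maximizer $u=1$. So for $m\ge m_0$, the event $H>\sqrt l/2$ has weighted probability at least $7/8$. Since $p_+(h)\ge p_+(-h)$ for $h\ge0$,
$$\tfrac34\big(2\Phi(b'\sqrt l/2)-1\big)\le\mathbb E[p_+(H)(2\Phi(b'H)-1)]\le\frac\eta{1-\eta}.$$
Thus $2\Phi(b'\sqrt l/2)-1\le2\eta\le2/3$, and so $b'\le C\eta/\sqrt m$.

Apply Lemma 3.1 and Theorem 3.1 to half of the sample, with $\varepsilon=\eta^2/m$. This gives
$$\|(I-\Pi_U)\beta\|\le C\eta/\sqrt m.$$
One accuracy $\varepsilon'$ serves all $b$. Indeed, each member of $\mathcal P_b$ is within $|b-\tilde b|$ of $\mathcal P_{\tilde b}$, so we may cover $[0,1]$ by finitely many neighborhoods, each of radius at most $\eta/\sqrt m$.

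It remains to estimate $\Pi_U\beta$ from the other half. For each vector $u$ of an orthonormal basis of $U$, take the median of $y_i/(u^\top x_i)$ over the pairs with $|u^\top x_i|\ge t$. Each such pair is clean with probability at least $2/3$. For a clean pair, given $u^\top x_i$, the ratio is normal with mean $u^\top\beta$ and variance at most $2/t^2$.

Each ratio therefore lies within $3/t$ of $u^\top\beta$ with probability above $0.6$. Take the constant $t=\sqrt{qm}/\eta$ and enlarge $C_0$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all the medians are within $3/t$ of their targets. The added error is at most $3\eta/\sqrt m$. □
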